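# Phase Transition of Eigenvectors for Manifold Embeddings with Generalized Laplacian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvectors of a generalized Laplacian matrix $L^{-\alpha}AL^{-\alpha}$ are used to embed a network in a latent space. Their existing theory assumes independent edges and a low-rank mean. We study graphs built with bandwidth $h$ on $n$ uniform points of a $d$-dimensional torus, where both assumptions fail, and determine exactly when the embedding recovers the geometry. For polynomially growing degrees and without regularization, it is consistent if and only if $\alpha=1/2$ or $nh^4\to\infty$. For $d\le3$ we describe all three regimes. Above the threshold, the fluctuations are governed by a Gaussian field. At the threshold, the eigenvalues and eigenvectors converge to those of the continuum Anderson Hamiltonian with white noise potential. Below it, the leading eigenvectors concentrate on a vanishing fraction of the nodes. The case $\alpha=0$ gives the edge scaling limit of the adjacency matrix of a random geometric graph. The proofs rest on a renormalization argument for matrix powers.

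## 1 Introduction

A standard way to recover latent geometry from data is to join nearby observations by edges and use the leading eigenvectors of the resulting graph as coordinates. Before computing these eigenvectors, one has to decide how strongly to normalize by the node degrees. This paper asks which normalizations recover the geometry, and what the eigenvectors look like when recovery fails.

Given an adjacency matrix $A$ and a possibly regularized degree matrix $L$, the generalized Laplacian matrix with index $\alpha\ge0$ is
$$X=L^{-\alpha}AL^{-\alpha}.\tag{1}$$
Fan, Fan, Lv, Yang and Yu (2025) proved central limit theorems for its spiked eigenvalues and eigenvectors. Their motivation comes from graphs on latent manifolds, but their theory requires independent entries, a low-rank mean, and spikes separated by a constant factor. They list dependent entries and the optimal choice of $\alpha$ as open problems. In low-rank models the best $\alpha$ varies with the model (Ali and Couillet, 2018; Park and Hao, 2026).

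We address both problems for neighborhood graphs with bandwidth $h\to0$ on $n$ uniform points of the flat torus. Here the entries of $A$ are dependent, the number of large eigenvalues diverges, and their relative gaps are of order $h^2$. By symmetry, the population eigenfunctions are the Fourier modes for every $\alpha$, so one might expect $\alpha$ to matter little. We show that every $\alpha\ne1/2$ has a phase transition at $nh^4\asymp1$. This corresponds to average degree $n^{3/4}$, $n^{1/2}$ and $n^{1/4}$ in dimensions one, two and three. At the transition, the top of the spectrum is described by the random operator
$$-\sigma\Delta-\frac{1-2\alpha}{\sqrt{nh^4}}\,\xi,\tag{2}$$
where $\xi$ is spatial white noise. For $d=2,3$, this operator exists only after an infinite renormalization (Allez and Chouk, 2015; Labbé, 2019).

Three lines of earlier work are related. First, for kernel matrices with $\alpha=1/2$, convergence to the Laplace–Beltrami operator is known on general manifolds (García Trillos et al., 2020). For other spectral results on geometric graphs, see Adhikari et al. (2022), Ding and Hu (2025), and Hirsch et al. (2026). Second, Chouk et al. (2017) obtained the two-dimensional Anderson Hamiltonian from a lattice Laplacian with an independent random potential.

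Third, and closest in its conclusions, the preprint arXiv:2612.22704 finds a localization transition at bandwidth $n^{3/5}$ for the adjacency matrix of a band random graph. It relates the leading eigenpairs to a one-dimensional white noise Schrödinger operator, and it describes the localized phase more finely than we do. There, the nodes are fixed on a ring and the edges are independent. In our model the disorder comes from the latent positions, so from the dependence between edges, and the threshold is different. We also treat degree normalization and every dimension, including the singular dimensions two and three. To our knowledge, neither the threshold $nh^4\asymp1$ nor the limit (2) was known for geometric graphs, even for $\alpha=0$.

Section 2 introduces the model, and Section 3 states the results. Section 4 explains the method. Sections 5 and 6 discuss applications and limitations. All proofs are in the Supplementary Material.

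## 2 Model setting

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, with $d$ fixed. Fix a bounded measurable function $w:[0,\infty)\times[0,1]\to[0,\infty)$ with $w(r,\cdot)=0$ for $r>1$. Set $\kappa(x)=\int_0^1w(|x|,u)\,du$, and normalize $w$ so that $\int_{\mathbb R^d}\kappa=1$.

**Definition 1.** Let $x_1,\dots,x_n$ be uniform on $\mathbb T$ and let $U_{ij}=U_{ji}$, $i<j$, be uniform on $[0,1]$, all independent. For a bandwidth $h=h_n\to0$, put
$$A_{ij}=w(|x_i-x_j|/h,\,U_{ij})\quad(i\ne j),\qquad A_{ii}=0.$$
Let $D_i=\sum_jA_{ij}$ and $N=nh^d$. For fixed $\alpha,\tau\ge0$, define $X$ by (1) with $L=\operatorname{diag}(D_i+\tau N)$. Rows and columns of isolated nodes are zero. In the *Poisson version*, the nodes form a Poisson process of intensity $n$, and all formulas are unchanged.

Thus $N$ is asymptotically the mean degree, and $\tau$ is a regularization parameter.

**Example 1.** Up to a constant factor, $w=\mathbf 1\{r\le1\}$ gives the random geometric graph. The choice $w=\mathbf 1\{u\le p(r)\}$ gives the latent position network with connection function $p$. If $w$ does not depend on $u$, then $A$ is a kernel matrix.

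The results are expressed through
$$g=1-\frac{2\alpha}{1+\tau},\qquad\gamma_n=(nh^4)^{-1/2},\qquad\sigma=\frac1{2d}\int|x|^2\kappa(x)\,dx.$$
Let $|\hat\delta_1|\ge|\hat\delta_2|\ge\cdots$ be the eigenvalues of $X$, with orthonormal eigenvectors $\hat v_k$. With $\kappa_h=h^{-d}\kappa(\cdot/h)$, we turn functions into vectors by
$$[f]=n^{-1/2}\big(f(x_i)\big)_i,\qquad Jf=[\kappa_h*f].$$
The second map is defined for all $f\in L^2(\mathbb T)$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $O(\cdot)$ refers to this norm. Constants $C$ do not depend on $n$ and may change from line to line.

## 3 Phase transition for latent embeddings

### 3.1 Technical conditions and preparation

**Assumption 1.** For some constant $c_0>0$, we have $n^{c_0}\le N\le n^{1-c_0}$.

**Definition 2.** The embedding is *consistent* if $\min_\varphi\|\hat v_k-[\varphi]\|\to0$ in probability for each fixed $k$. The minimum is over unit eigenfunctions of $-\Delta$ belonging to its $k$th eigenvalue, counted with multiplicity.

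Let $\xi$ be standard white noise on $\mathbb T$. Let $\xi^\circ=\xi-\xi(1)$ be its mean-zero part, which is independent of $\xi(1)$. Fix a smooth even probability density $\rho$ supported in the unit ball, and put $\rho_\varrho=\varrho^{-d}\rho(\cdot/\varrho)$. We use one result from the theory of singular stochastic PDEs, stated after rescaling to the unit torus.

**Fact** (Labbé, 2019, Theorem 1 and Remark 1.1). *Let $d\le3$ and $\beta\in\mathbb R$. There are constants $C_\varrho$ and a random self-adjoint operator $\mathcal H(\beta\xi)$ on $L^2(\mathbb T)$, with discrete spectrum $\lambda_1\le\lambda_2\le\cdots\to\infty$, such that the following holds. As $\varrho\to0$, the eigenvalues of $-\sigma\Delta-\beta\rho_\varrho*\xi+C_\varrho$ converge in probability to the $\lambda_k$. The span of its first $k$ eigenfunctions converges in probability to that of $\mathcal H(\beta\xi)$ whenever $\lambda_k<\lambda_{k+1}$.*

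This is the *continuum Anderson Hamiltonian*. We set $\mathcal H(\beta\xi^\circ)=\mathcal H(\beta\xi)+\beta\xi(1)$, which is a function of $\xi^\circ$.

### 3.2 Main results

The first theorem gives the threshold in every dimension.

**Theorem 1.** *Let $d\ge1$ and let Assumption 1 hold.*

1. *If $g\ne0$, the embedding is consistent if and only if $nh^4\to\infty$. When it is not consistent, it fails already for $k=1$.*
2. *If $(\alpha,\tau)=(1/2,0)$, the embedding is always consistent.*

For $d\ge4$, the condition $nh^4\to\infty$ is automatic. Part 2 is essentially known for kernel matrices, and we include a proof to cover random edges. The next three theorems describe the three regimes for $d\le3$.

**Theorem 2** (Gaussian regime). *Let $d\le3$ and $nh^4\to\infty$, and let Assumption 1 hold. There is a deterministic sequence $\mu_n>0$ with the following property. Let $\varphi_1,\dots,\varphi_s$ be a real orthonormal basis of an eigenspace of $-\sigma\Delta$. Write its eigenvalue as $\lambda=\sigma|z|^2$, $z\in2\pi\mathbb Z^d$, and let $k+1,\dots,k+s$ be its positions in the spectrum. Then*
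$$\sqrt n\Big(\frac{\hat\delta_{k+j}}{\mu_n\hat\kappa(hz)}-1\Big)_{j\le s}$$
*converges in law to the decreasingly ordered eigenvalues of the Gaussian matrix $(g\,\xi^\circ(\varphi_i\varphi_j))_{i,j\le s}$. Here $\hat\kappa$ is the Fourier transform of $\kappa$.*

*Moreover, let $\hat\Pi=\sum_{j\le s}\hat v_{k+j}\hat v_{k+j}^T$. For real eigenfunctions $\varphi,\varphi'$ with eigenvalues $\lambda$ and $\lambda'\ne\lambda$,*
$$\sqrt{nh^4}\;[\varphi']^T\hat\Pi[\varphi]\ \xrightarrow{d}\ \mathcal N\Big(0,\ \frac{g^2}{(\lambda'-\lambda)^2}\int(\varphi\varphi')^2\Big).$$

The central result is the limit at the threshold.

**Theorem 3** (Critical regime). *Let $d\le3$ and $\gamma_n\to\gamma\in(0,\infty)$. Let $\lambda_k$ be the eigenvalues of $\mathcal H=\mathcal H(g\gamma\xi^\circ)$. There are a deterministic sequence $\mu_n>0$ and a coupling of the graphs with $\xi^\circ$ such that, for each fixed $k$,*
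$$h^{-2}\Big(1-\frac{\hat\delta_k}{\mu_n}\Big)\to\lambda_k,\qquad\min_\varphi\big(\|\hat v_k-J\varphi\|+\|J^*\hat v_k-\varphi\|\big)\to0\tag{3}$$
*in probability. The minimum is over unit eigenfunctions of $\mathcal H$ with eigenvalue $\lambda_k$. In the Poisson version, the same holds with $\xi$ in place of $\xi^\circ$.*

The noise in Theorem 3 is the limit of the empirical process of the latent positions. The limit depends on $w$ only through $\sigma$, so the randomness of the edges given the positions does not appear in it.

**Theorem 4** (Localized regime). *Let $d\le3$, $g\ne0$, $N\to\infty$ and $nh^4\to0$. Let $k_n=o\big((nh^4)^{-d/(4-d)}\big)$. There is a random set $\mathcal B$ of $o_P(n)$ nodes such that*
$$\max_{k\le k_n}\ \sum_{i\notin\mathcal B}\hat v_k(i)^2\to0\quad\text{in probability}.$$
*In particular, $\max_{k\le k_n}|[f]^T\hat v_k|\to0$ in probability for every continuous $f$.*

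## 4 Technical innovations

This section is informal. Let $\xi_n$ be the empirical process of the positions. A local excess of points increases the action of $A$ by the relative amount $n^{-1/2}\xi_n$. The two factors $L^{-\alpha}$ remove the fraction $2\alpha/(1+\tau)$ of this increase. This suggests
$$X\ \propto\ 1+h^2(\sigma\Delta+g\gamma_n\xi_n).$$
Standard perturbation theory justifies this only when the noise level $N^{-1/2}$ is below the gap $h^2$, that is, when $nh^{d+4}\to\infty$. At our threshold the noise exceeds the gap by the factor $h^{-d/2}$. For $d=3$, even the fourth power of the noise is as large as the gap.

We therefore follow the powers $X^m$ through a sequence of scales. At power $m$, the noise has effective size $\psi=N^{-1/2}m^{1-d/4}$. The key estimate, Proposition 1, says that passing from $m$ to $mq$ amplifies *any* stationary local error by at most about $q^{1-d/4}$, after one scalar is adjusted. The scalar absorbs the leading part of the mean of the error. The centered part averages out by the noncommutative Khintchine inequality.

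Since $\psi$ grows by the same factor, an error of size $\psi^{1+\eta}$ remains negligible relative to $\psi$. The higher-order terms never have to be computed, and the adjusted scalars account for the renormalization. Locality is recovered at each scale from a norm bound alone, through Chebyshev approximation.

The scale-by-scale viewpoint is that of the renormalization group; see Kupiainen (2016) for stochastic PDEs. The locality arguments go back to Carne (1985) and Cheeger et al. (1982). Black et al. (2025) used the noncommutative Khintchine inequality for random Schrödinger operators.

## 5 Applications

### 5.1 Choice of the index and of the regularization

For $d\le3$ and $\tau=0$, the index $\alpha=1/2$ is the only one that is consistent at all bandwidths allowed by Assumption 1. Regularization can destroy this property. The common choice $(\alpha,\tau)=(1/2,1)$, modeled on Qin and Rohe (2013), has $g=1/2$. Its leading eigenvectors therefore localize when $nh^4\to0$.

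### 5.2 Eigenvector centrality

All degrees of a random geometric graph are asymptotically equal under Assumption 1. Nevertheless, for $d\le3$ its principal eigenvector is asymptotically flat only when the average degree is much larger than $n^{1-d/4}$. In the plane with average degree $o(\sqrt n)$, almost all of its squared mass lies on $o(n)$ nodes.

### 5.3 Spectral seriation

Wu et al. (2026) observed numerically that circular ordering by the eigenvectors of (1) is very sensitive to $\alpha$, with a sharp optimum at $1/2$ when the noise is low. Theorems 1 and 4 with $d=1$ give a mechanism for this that is present even with uniform, noiseless sampling.

## 6 Discussions

Our proofs use translation invariance, so they do not cover curved manifolds or nonuniform densities. The centering $\mu_n$ is constructed recursively and is not given in closed form. Theorem 4 does not show that each eigenvector has a single localization center. Finally, on the line $2\alpha=1+\tau$ with $\tau>0$, Theorems 2 and 3 apply with $g=0$, but we do not determine what happens when $nh^4\to0$.

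---

# Supplementary Material

Section A fixes the notation, and Section B states the estimates. Section C deduces the theorems from them, and Section D proves them. Except in Section C.4, Assumption 1 is in force; it is automatic in Theorem 3. We always take $n$ large.

## A The rescaled model

The symbol $\mathbb P$ denotes either version of the model, and $\mathbb P_0,\mathbb E_0$ refer to the Poisson version. For a random operator, $\|\cdot\|_p$ is the $L^p$ norm of its operator norm.

Let $Y=N^{-1}\{(1+\tau)N\}^{2\alpha}X$, with eigenvalues $y_k$ ordered by magnitude. On $L^2(\mathbb T)$, let $K$ be convolution with $\kappa_h$ and let $S_u$ be translation by $u$. Put
$$\zeta=\frac1n\sum_i\delta_{x_i}-dx,\qquad\xi_n=\sqrt n\,\zeta,\qquad Z=J^*J-K^2=K\zeta K.$$
The integer $m\ge2$ is always even, with $t=mh^2\le1$. Define
$$F_m=J^*Y^{m-2}J,\qquad\mathcal D_m=\sum_{a=0}^{m-2}K^aZK^{m-2-a},\qquad T_m=K^m+g\mathcal D_m.$$
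The operator $F_m$ represents $Y^m$ on $L^2(\mathbb T)$, and $T_m$ will be its first-order approximation.

**Parameters.** Set $\vartheta=\max(1-d/4,0)$, $\omega=c_0/50\le1/100$ and $\eta=\omega/2$. Fix an integer $I$ with $(1-\omega/4)^I\le\eta/16$. Put
$$\varepsilon=\frac{\omega\eta}{100I},\qquad\nu=N^{-1/2+\varepsilon}.$$
For $d\le3$, let $\psi(m)=N^{-1/2}m^\vartheta=\gamma_nt^\vartheta$. When $\gamma_n$ is bounded, $t\ge\psi(m)^4/C$.

**Kernel bounds.** The eigenvalues of $K$ are $\hat\kappa(hz)$ for $z\in2\pi\mathbb Z^d$. Since $\kappa$ is a bounded radial density with compact support,
$$\hat\kappa(y)=1-\sigma|y|^2+O(|y|^4),\qquad|\hat\kappa(y)|\le e^{-(|y|^2\wedge1)/C},\qquad\inf\hat\kappa>-1.\tag{A.1}$$
Also $\operatorname{tr}K^2\le Ch^{-d}$. Separating the frequencies with $|hz|\le1$ from the others gives, for $1\le s\le h^{-2}$ and $|u|\vee h\le\varrho$,
$$\operatorname{tr}K^{2s}+\sup_{x,y}K^s(x,y)\le C(sh^2)^{-d/2},\qquad\|(S_u-1)K^s\|\le\frac{C\varrho}{h\sqrt{s+1}}.\tag{A.2}$$
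The last bound also holds for $s=0$. In the same way,
$$\|K^s-e^{sh^2\sigma\Delta}\|\to0\quad\text{as }s\to\infty,\text{ uniformly in }h.\tag{A.3}$$

**Domination.** The *data in a set $B$* are the unlabeled points in $B$ and the variables $U_{ij}$ attached to pairs of them. If $|B|\le1/2$, their law under $\mathbb P$ is at most $C$ times their law under $\mathbb P_0$. Indeed, when $B$ contains $j$ points, the density equals
$$\frac{P\{\mathrm{Poi}(n-n|B|)=n-j\}}{P\{\mathrm{Poi}(n)=n\}}\le C.$$

**Definition 3.** A real bounded operator $E$ on $L^2(\mathbb T)$, defined for each configuration, is *$r$-local* if:

1. Translating all points by $u$ conjugates $E$ by $S_u$.
2. It has range $r$, meaning that $1_BE1_{B'}=0$ whenever $\operatorname{dist}(B,B')>r$.
3. For each set $B$, the operator $1_BE$ depends only on the data in the closed $r$-neighborhood $B^+$ of $B$.

Suppose that $E$ has range $r$, and partition $\mathbb T$ into cubes $B$ of side comparable to $r\wedge1$. The sets $B^+$ have bounded overlap, so
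$$\|E\|\le C\max_B\|1_BE\|.\tag{A.4}$$
The same holds if the domain or the target is the space of vectors indexed by the nodes.

## B Preliminary estimates and the multiscale expansion

### B.1 Some preliminary estimates

Put $\mathcal E=\operatorname{diag}(D_i/N-1)$, $\Gamma=YJ-JK$ and $Z'=\int\kappa_h(u)S_uZS_{-u}\,du$.

**Lemma 1.** *There is an event $\Omega$ of probability $1-o(1)$ on which $Z$, $\mathcal E$, $\Gamma$, $Y-A/N$ and $Y^2-JJ^*$ have norm at most $\nu$, and*
$$\Big\|J^*\Gamma-KZ+\frac{\alpha}{1+\tau}(Z'K+KZ')\Big\|\le\nu^2.\tag{B.1}$$
*On $\Omega$ we have $\|Y\|=1+O(\nu)$, and the $k$th largest eigenvalue of $F_m$ is $y_k^m+O(\nu\|Y\|^m)$. Moreover, for integers $1\le q\le1/\nu$,*
$$\|JF_m-Y^mJ\|\le C\nu\|Y\|^m,\qquad\|F_m^q-F_{mq}\|\le Cq\nu\|F_m\|^q.\tag{B.2}$$

**Lemma 2** (Averaging). *Let $p\ge2$ be even and let $E$ be self-adjoint and $r$-local. Assume one of the following:*

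- *$\|E\|\le b$ for every configuration;*
- *$r$ is smaller than a constant $r_0(d)$, and $\mathbb E_0\|1_BE\|^p\le b^p$ for all cubes $B$ of side at most $2r$.*

*Let $P,P'$ be convolutions with real even kernels, with norms at most one and squared Hilbert–Schmidt norms at most $\Theta$, where $\Theta\ge1$. Then*
$$\|P(E-\mathbb E_0E)P'\|_p\le C_p\,b\,r^{d/2}\,\Theta^{1/2+1/p}.$$

**Lemma 3.** *Let $d\le3$ and $\Xi_m=\sum_{s=0}^m\{m/(s+1)\}^{1/8}\|K^sZK^s\|$.*

1. *We have $\|\mathcal D_m\|\le C\Xi_m$. If $|u|\vee h\le\varrho$, then $\|S_u\mathcal D_mS_{-u}-\mathcal D_m\|\le C(\varrho^2/t)^{1/8}\Xi_m$.*
2. *For even $p\ge16$, we have $\|\Xi_m\|_p\le C_p\psi(m)t^{-d/(2p)}$.*
3. *If $q\Xi_m\le1$, then $\|T_m^q-T_{mq}\|\le C(q^2\Xi_m^2+q\|Z\|)$.*

**Lemma 4** (Local approximation). *Let $R\ge1$ and $c>0$ be deterministic. Each operator below has a self-adjoint $CR\sqrt t$-local approximation with error at most $Ce^{-R^2}$, in the sense indicated.*

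1. *The operator $cF_m$, in norm on the event $\Omega\cap\{\|cF_m\|\le2\}$.*
2. *The operator $ce^{-tH}$, in norm on the event $\{\|ce^{-tH}\|\le3\}$. Here $H=-\sigma\Delta-g\gamma_n\rho_\varrho*\xi_n$ and $\varrho\le\sqrt t$.*
3. *The operator $K^m$, in norm. If $d\le3$ and $\gamma_n$ is bounded, also the operator $T_m$, in $\|\cdot\|_{16}$.*

**Lemma 5.** *Let the eigenvalues and eigenspaces of random self-adjoint operators $H_n$ converge to those of $\mathcal H$, in the sense of the Fact in Section 3.1. Suppose that deterministic $m=m(n)$ and $c=c(n)>0$ satisfy $\nu=o(t)$ and $\|cF_m-e^{-tH_n}\|=o_P(t)$. Then (3) holds for some deterministic $\mu_n>0$.*

### B.2 The multiscale expansion

The first proposition is the renormalization step.

**Proposition 1.** *Fix constants $D,C_1\ge1$. The following holds for all $b>0$ below a constant independent of $n$. Let $q\ge1$ be an integer with $b\le q^{-2}$ and $b^D\le t\le1/q$. Put $R=\log(1/b)$, and let $E$ be self-adjoint and $C_1R\sqrt t$-local.*

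*Then there are a deterministic $c\in[1/2,2]$ and an event of probability at least $1-b$ on which any two operators $M,\tilde M$ with*
$$\|\tilde M-K^m\|\le q^{-2},\qquad\|M-\tilde M\|\le b,\qquad\|M-\tilde M-E\|\le b^2$$
*satisfy*
$$\|cM^q-\tilde M^q\|\le b^{1-\varepsilon}q^\vartheta.$$

In every application, $E$ is the difference of the approximations to $M$ and $\tilde M$ given by Lemma 4. For small $b$, their errors are below $b^2/2$. For $T_m$, this holds outside an event of probability at most $b$, by Markov's inequality.

For $d\le3$, define the scales
$$m_0=2\lceil N^{4\omega}\rceil,\qquad\psi_j=\psi(m_j),\qquad q_j=\lceil\psi_j^{-\omega}\rceil,\qquad m_{j+1}=q_jm_j,\qquad t_j=m_jh^2.$$
Then $t_0\to0$, $\psi_0\to0$ and $\psi_0\ge N^{-1/2+\omega}$. As long as $\psi_j$ is small,
$$\psi_j^{1-\omega/4}\le\psi_{j+1}\le\psi_j^{1-\omega}.\tag{B.3}$$

**Proposition 2.** *Let $d\le3$ and let $\gamma_n$ be bounded. There are a constant $\psi_*>0$ and deterministic $c_i>0$, with $c_{i+1}/c_i^{q_i}\in[1/2,2]$, such that the following holds. If $\psi_j\le\psi_*$ and $t_j\le1$, then with probability at least $\mathbb P(\Omega)-C\psi_j$, the event $\Omega$ occurs and*
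$$\|c_iF_{m_i}-T_{m_i}\|\le\psi_i^{1+\eta},\qquad\Xi_{m_i}\le\psi_i^{1-\varepsilon}\qquad\text{for all }i\le j.\tag{B.4}$$
*If $\gamma_n\to0$, there are also deterministic $m$ and $c$, with $t\in[1/2,1]$, such that*
$$\|cF_m-T_m\|=o_P(\gamma_n).\tag{B.5}$$

Note that (B.4) and Lemma 3 imply $\|c_iF_{m_i}-K^{m_i}\|\le q_i^{-2}$.

## C Proofs of Theorems 1–4

The proofs of Theorems 2–4 do not use Theorem 1.

### C.1 Proof of Theorem 1

*Sufficiency in part 1.* By (A.3) and Lemma 5 with $H_n=-\sigma\Delta$, it suffices to find $m$ and $c$ with $t\in[1/2,1]$ and $\|cF_m-K^m\|=o_P(1)$. For $d\le3$, this follows from (B.5) and Lemma 3.

For $d\ge4$ we have $\vartheta=0$. Start from $\|F_2-K^2\|\le\nu\le b=N^{-1/3}$. Given $\|cF_m-K^m\|\le b$, apply Proposition 1 with
$$M=cF_m,\qquad\tilde M=K^m,\qquad q=\min(\lfloor N^{1/10}\rfloor,\lfloor1/t\rfloor),\qquad D=4/c_0.$$
By (B.2), the error at scale $mq$ is at most $b^{1-\varepsilon}+Cq\nu\le2b^{1-\varepsilon}$, which we take as the new $b$. After at most $20/c_0$ steps we reach $t>1/2$. By the choice of $\varepsilon$, we have $b\le N^{-1/4}\le q^{-2}$ throughout.

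*Necessity in part 1.* Suppose that $nh^4\not\to\infty$, so that $d\le3$, and that consistency holds for $k=1$. Pass to a subsequence with $\gamma_n\to\gamma\in(0,\infty]$. The case $\gamma=\infty$ contradicts Theorem 4 with $f=1$.

If $\gamma<\infty$, then $J^*\hat v_1=\pm1+o_P(1)$, because $J^*J1=1+Z1$. By Theorem 3, the constant function is almost surely an eigenfunction of $\mathcal H(g\gamma\xi)$. Let $f$ be smooth and nonconstant. By the Cameron–Martin theorem, the constant function is also almost surely an eigenfunction of $\mathcal H(g\gamma(\xi+f))$.

The convergence in the Fact implies norm resolvent convergence, which is preserved under adding uniformly convergent bounded potentials. Hence the last operator equals $\mathcal H(g\gamma\xi)-g\gamma f$. Subtracting the two eigenvalue equations shows that $f$ is constant, a contradiction.

*Part 2.* Here $X=Y$. We compare Dirichlet forms, as in García Trillos et al. (2020). All bounds below hold with probability tending to one.

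Partition $\mathbb T$ into equal cubes $Q$ of side in $[h,2h]$, and these into equal subcubes of side $h'\asymp hN^{-1/(2d)}$. Each subcube contains $(1+o(1))nh'^d$ points, uniformly. Divide it into cells of equal volume, one for each of its points. For a vector $f$, let $\mathcal Uf$ be the function equal to $\sqrt nf_i$ on the $i$th cell. Then $\mathcal U^*\mathcal U=1+o(1)$. By (A.4) and the $L^2$ continuity of translations of $\kappa$, we also have $\mathcal UJ=K+o(1)$.

Let $\tilde K=\mathcal U(A/N)\mathcal U^*$. Lemma 1 gives $\tilde K^2=K^2+o(1)$ and $\tilde KK=K^2+o(1)$. Expanding $(\tilde K-K)^2$ shows that $\|\tilde K-K\|=o(1)$. In particular, the spectrum of $Y$ stays above $-1+1/C$. Bernstein's inequality for the sums $\sum_{j:x_j\in Q}A_{ij}$ gives $\max_Q\|(\tilde K-K)1_Q\|_\infty=o(1)$.

Let $Q^+$ be the $2h$-neighborhood of $Q$. Subtracting a constant from $u$ and expanding the square, we get, uniformly in $u\in L^2$,
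$$\Big|\int_Q\!\int(\tilde K-K)(x,y)\,\{u(x)-u(y)\}^2\,dy\,dx\Big|\le o(1)\inf_{a\in\mathbb R}\|u-a\|_{L^2(Q^+)}^2.$$
The sum of these infima over $Q$ is at most $C\sup_{|y|\le Ch}\|S_yu-u\|^2$. By (A.1), this is at most $C\langle u,(1-K)u\rangle$. Therefore, for every vector $v$, with $f=(1+\mathcal E)^{-1/2}v$ and $u=\mathcal Uf$,
$$v^T(1-Y)v=\frac1{2N}\sum_{i,j}A_{ij}(f_i-f_j)^2=(1+o(1))\langle u,(1-K)u\rangle,\qquad\|u\|=(1+o(1))\|v\|.$$

Let $\lambda_k$ be the eigenvalues of $-\sigma\Delta$. By the min–max principle, the $k$th smallest eigenvalue of $h^{-2}(1-Y)$ is at least $\lambda_k-o(1)$. The test vectors $f=[\varphi]$, for trigonometric polynomials $\varphi$, give the matching upper bound, since $\|\mathcal U[\varphi]-\varphi\|=O(h')=o(h)$.

The images $u_k$ of the eigenvectors are thus asymptotically orthonormal, and $h^{-2}\langle u_k,(1-K)u_k\rangle\to\lambda_k$. We now argue by induction over the distinct eigenvalues. Each $u_k$ is asymptotically orthogonal to the lower eigenspaces, so it has vanishing mass in the higher ones. This proves consistency. ∎

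### C.2 Proof of Theorem 2

Take $m$ and $c$ from (B.5). By Lemma 3, $\|\mathcal D_m\|=O_P(\gamma_n)$. Also $\nu=o(\gamma_n)$, since $\gamma_n\ge\psi_0$.

Because $\kappa$ is radial, $K$ acts on each eigenspace of $\Delta$ as a scalar. If $K\varphi=\beta\varphi$ and $K\varphi'=\beta'\varphi'$, then
$$\langle\varphi',\mathcal D_m\varphi\rangle=n^{-1/2}\xi_n(\varphi\varphi')\sum_{a=1}^{m-1}\beta'^a\beta^{m-a}.$$
Let $\beta=\hat\kappa(hz)$. By (A.3), $\beta^m$ is separated from the rest of the spectrum of $K^m$ by a constant. First-order perturbation theory and Lemma 1 give
$$c\,y_{k+j}^m=\beta^m\{1+mn^{-1/2}\chi_j\}+o_P(\gamma_n),$$
where $\chi_j$ are the ordered eigenvalues of $(g\,\xi_n(\varphi_i\varphi_j))$. Here $mn^{-1/2}=t\gamma_n$, and $y_{k+j}>0$ with probability tending to one by Lemma 5. Taking $m$th roots and applying the central limit theorem to $\xi_n$ proves the first claim.

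Let $\Pi'$ be the corresponding spectral projection of $cF_m$. First-order perturbation theory also gives
$$\langle\varphi',\Pi'\varphi\rangle=\frac{g\langle\varphi',\mathcal D_m\varphi\rangle}{\beta^m-\beta'^m}+o_P(\gamma_n)=\frac{g\gamma_n\,\xi_n(\varphi\varphi')}{\lambda'-\lambda}+o_P(\gamma_n).$$
Inserting (B.2) into the contour integrals for the two projections yields $\hat\Pi J=J\Pi'+O_P(\nu)$. Since $J^*J=K^2+O_P(\nu)$, it follows that
$$\beta\beta'\,[\varphi']^T\hat\Pi[\varphi]=\beta'^2\langle\varphi',\Pi'\varphi\rangle+O_P(\nu).$$
As $\beta,\beta'\to1$ and $\int\varphi\varphi'=0$, the second claim follows. ∎

### C.3 Proof of Theorem 3

By the central limit theorem in Hilbert space, $\xi_n$ converges in law in the Sobolev space $H^{-2}(\mathbb T)$. The limit is $\xi^\circ$, or $\xi$ in the Poisson version. By Skorokhod's theorem, we may couple the graphs so that the convergence is almost sure.

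Fix a small $\varrho>0$, and put $V=g\gamma_n\rho_\varrho*\xi_n$ and $H=-\sigma\Delta-V$. As $n\to\infty$, $V$ converges uniformly to the mollified Gaussian noise. Steps 1 and 2 hold with probability tending to one as $n\to\infty$ and then $\varrho\to0$. In this sense, the standard Gaussian maximal bound gives $\|V\|_\infty\le\varrho^{-d/2}\log(1/\varrho)$.

*Step 1: Matching at one scale.* Let $j$ be the first index with $t_j\psi_j^{8\omega}\ge\varrho^2$. For large $n$ we have $j\ge1$. Minimality and (B.3) give
$$\psi_j^{-8\omega}\le t_j/\varrho^2\le2\psi_{j-1}^{-9\omega}\le\psi_j^{-10\omega}.$$
Since $\psi_j\asymp t_j^\vartheta$, both $\psi_j$ and $t_j$ lie between two fixed positive powers of $\varrho$. Moreover,
$$t_j\|V\|_\infty\le C\psi_j(t_j/\varrho^2)^{d/4}\log(1/\varrho)\le\psi_j^{0.9}.$$
Write $m=m_j$, $t=t_j$ and $P_s=e^{s\sigma\Delta}$. Duhamel's formula gives
$$e^{-tH}=P_t+\int_0^tP_sVP_{t-s}\,ds+O(\psi_j^{1.8}).$$
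Let $n\to\infty$ with $\varrho$ fixed. By (A.3), the sum of the first two terms differs by $o(1)$ from
$$K^m+h^2\sum_{a=1}^{m-1}K^aVK^{m-a}=K^m+g\int\rho_\varrho(u)\,S_u\mathcal D_mS_{-u}\,du.$$
By Lemma 3 and (B.4), this is $T_m+O(\psi_j^{1+\omega-\varepsilon})$. Using (B.4) again,
$$\|e^{-t_jH}-c_jF_{m_j}\|\le b_j:=2\psi_j^{1+\eta}.$$

*Step 2: Propagating the match.* Define $b_{i+1}=3b_i^{1-\varepsilon}q_i^\vartheta$ for $j\le i<j+I$. Since $\psi_{i+1}=\psi_iq_i^\vartheta$ and $b_i\ge\psi_j^2$, each step multiplies $b_i/\psi_i$ by at most $\psi_j^{-3\varepsilon}$. Hence
$$b_i\le\psi_j^{\eta/2}\psi_i\qquad(j\le i\le j+I).$$
We claim that, for these $i$, there are deterministic $\tilde c_i>0$ with
$$\|\tilde c_ie^{-t_iH}-c_iF_{m_i}\|\le b_i.\tag{C.1}$$
Step 1 is the case $i=j$. Given (C.1), apply Proposition 1 with $M=\tilde c_ie^{-t_iH}$, $\tilde M=c_iF_{m_i}$, $q=q_i$, $b=b_i$ and $D=5$. Its hypotheses follow from (B.4), Lemma 4 and $b_i\le\psi_i$. Multiply the conclusion by $c_{i+1}/c_i^{q_i}\le2$ and use (B.2). The resulting error is at most $2b_i^{1-\varepsilon}q_i^\vartheta+Cq_i\nu\le b_{i+1}$, which proves the claim.

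Now take $i=j+I$. By (B.3) and the choice of $I$,
$$\psi_j^{\eta/16}\le\psi_i\le\psi_j^{(1-\omega)^I}.$$
Thus $t_i$ and $\psi_i$ tend to zero with $\varrho$, and so do the probabilities of the exceptional events used above. On the other hand, $t_i\ge\psi_i^4/C\ge\psi_j^{\eta/4}/C$. Therefore
$$b_i/t_i\le C\psi_j^{\eta/4}\to0\qquad\text{as }\varrho\to0.$$

*Step 3: Removing the mollifier.* Let $\varrho=\varrho_n\to0$ sufficiently slowly, and put $H_n=H+C_{\varrho_n}$. By the Fact, the eigenvalues and eigenspaces of $H_n$ converge to those of $\mathcal H$. Step 2 gives deterministic $m$, $c$ and $\tilde c$ with $t\to0$, $\nu=o(t)$,
$$\|cF_m-\tilde ce^{-tH_n}\|=o_P(t)\qquad\text{and}\qquad\|cF_m\|=1+o_P(1).$$
The lowest eigenvalue of $H_n$ is tight, so $\tilde c\to1$. Dividing by $\tilde c$ and applying Lemma 5 completes the proof. ∎

### C.4 Proof of Theorem 4

Choose $\ell$ with $1/\ell$ an integer and $\ell/(nh^4)^{1/(4-d)}\to1$. Consider the Poisson model of intensity $n$ on a torus of side $\ell$, and call its matrix $X'$. After rescaling, it has intensity $n'=n\ell^d$ and bandwidth $h'=h/\ell$. These satisfy $n'h'^4\to1$ and $n'h'^d=N\to\infty$, so $h'\to0$.

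By Theorem 3, there is a deterministic $\mu>0$ such that $(\|X'\|/\mu-1)/h'^2$ converges in law. The limit is the sum of $g\xi(1)$ and an independent finite variable. As $g\ne0$, its law is unbounded above.

On either torus, consider the cubes $Q$ of side $\ell/2$ centered on the grid of mesh $\ell/4$. Choose smooth functions $\chi_Q$, supported in the concentric cubes of side $\ell/3$, with $\sum_Q\chi_Q^2=1$ and $|\nabla\chi_Q|\le C/\ell$. They act on vectors by multiplication. Writing $X$ for the matrix on the torus in question, put
$$\Lambda_Q=(\|1_QX1_Q\|/\mu-1)/h'^2.$$
This depends only on the data within distance $h$ of $Q$, so its Poisson law is the same on both tori.

Let $Xv=\delta v$ with $\|v\|=1$ and $|\delta|=\mu(1+h'^2\Lambda)$. The discrete IMS localization identity reads
$$\delta\|\chi_Qv\|^2-\langle\chi_Qv,X\chi_Qv\rangle=\frac12\sum_{i,j}X_{ij}v_iv_j\{\chi_Q(x_i)-\chi_Q(x_j)\}^2.$$
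Since $X$ has nonnegative entries and range $h$, the right side is at most $Ch'^2\|1_QX1_Q\|\,\|1_Qv\|^2$ in absolute value. Fix $T>0$ and sum over the cubes with $\Lambda_Q\le T$. For large $n$ and $\Lambda>T$, this gives
$$\sum_{Q:\Lambda_Q\le T}\|\chi_Qv\|^2\le\frac{C}{\Lambda-T}.\tag{C.2}$$

On the small torus, $\|1_QX'1_Q\|\le\|X'\|$, so the positive part of $\Lambda_Q$ is tight. If all its $4^d$ cubes have $\Lambda_Q\le T$, then (C.2) forces $\Lambda\le T+C$ for the top eigenvalue. Hence $\liminf\mathbb P_0(\Lambda_Q>T)>0$ for every $T$.

Return to the unit torus. Select at least $\ell^{-d}/C$ cubes whose $h$-neighborhoods are disjoint and have total volume at most $1/2$. Their $\Lambda_Q$ are independent under $\mathbb P_0$. Since $k_n=o(\ell^{-d})$, at least $k_n$ of them exceed $2T$ with probability tending to one. By domination, the same holds under $\mathbb P$. The restriction of $X$ to these cubes is block diagonal. The Perron–Frobenius theorem and interlacing therefore give $|\hat\delta_k|\ge\mu(1+2Th'^2)$ for all $k\le k_n$.

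Let $\mathcal B$ be the set of nodes lying in some cube with $\Lambda_Q>T$. By (C.2), $\sum_{i\notin\mathcal B}\hat v_k(i)^2\le C/T$ for all $k\le k_n$. The number of nodes in a cube has $L^2$ norm at most $Cn\ell^d$. The Cauchy–Schwarz inequality and domination thus give
$$\mathbb E|\mathcal B|\le Cn\,\mathbb P_0(\Lambda_Q>T)^{1/2}.$$
Letting $T\to\infty$ slowly completes the proof. ∎

## D Proofs of propositions and key lemmas

### D.1 Proof of Proposition 1

*Truncation.* Put $r=C_1R\sqrt t$, and let $B(x,r)$ be the ball of radius $r$ about $x$. Define
$$G=\{x:\|1_{B(x,r)}E\|\le2b\},\qquad E'=1_GE1_G.$$
Then $E'$ is self-adjoint and $3r$-local. By (A.4), $\|E'\|\le Cb$ for every configuration. Under the hypotheses on $M$ and $\tilde M$ we have $\|E\|\le2b$, and hence $E'=E$.

*The mean.* The operator $\bar E=\mathbb E_0E'$ is real, self-adjoint and translation invariant. It is therefore a Fourier multiplier with a real even symbol $e(z)$, and $|e(z)|\le Cb$. With $\phi$ denoting multiplication by $e^{iz\cdot x}$,
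$$2\{e(0)-e(z)\}=\langle1,[\phi^*,[\phi,\bar E]]1\rangle.$$
The double commutator has range $3r$ and does not change when a constant is subtracted from $\phi$. Near a cube of side $r$, the oscillation of $\phi$ is at most $Cr|z|$. So (A.4) gives $|e(z)-e(0)|\le Cb\,r^2|z|^2$. Also $|1-\hat\kappa(hz)^m|\le Ct|z|^2$. By (A.1),
$$\|(\bar E-e(0)K^m)K^{m(q-1)}\|\le Cb\sup_z(1\wedge r^2|z|^2)\,|\hat\kappa(hz)|^{m(q-1)}\le\frac{CbR^2}{q}.\tag{D.1}$$

*The expansion.* Set $M'=(1-e(0))M$ and $c=(1-e(0))^q$. Since $qb\le b^{1/2}$, we have $c\in[1/2,2]$. For $a\le q$, both $M'^a$ and $\tilde M^a$ equal $K^{ma}+O(1/q)$. Moreover, $M'-\tilde M=E'-e(0)K^m+O(bq^{-2})$. Telescoping and (D.1) give
$$cM^q-\tilde M^q=\sum_{a=0}^{q-1}M'^a(M'-\tilde M)\tilde M^{q-1-a}=\sum_{a=0}^{q-1}K^{ma}(E'-\bar E)K^{m(q-1-a)}+O(bR^2).$$

*The fluctuation.* The last sum does not involve $M$ or $\tilde M$. Its two end terms are $O(b)$. To each other term, apply Lemma 2 with $\Theta=C(st)^{-d/2}$, where $s=\min(a,q-1-a)$. Since $\log q\le R$, the $L^p$ norm of the sum is at most
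$$C_p\,bR^{d/2}\,t^{-d/(2p)}\sum_{s=1}^qs^{-d/4}\le C_p\,b^{1-Dd/(2p)}R^{1+d/2}q^\vartheta.$$
For $p$ large and $b$ small, this is at most $b^{1-\varepsilon/2}q^\vartheta/2$. By Markov's inequality, the norm of the sum exceeds $b^{1-\varepsilon}q^\vartheta/2$ with probability at most $b^{p\varepsilon/2}\le b$. Finally, $CbR^2\le b^{1-\varepsilon}/2$ for small $b$. ∎

### D.2 Proof of Proposition 2

By Lemma 3 with large $p$ and the bound $t_i\ge\psi_i^4/C$, the second inequality in (B.4) fails with probability at most $\psi_i$.

*The initial scale.* Take $c_0=1$ and $m=m_0$, and work on $\Omega$. (In this proof, $c_0$ is the first of the scalars $c_i$.) We have
$$Y^{m-2}J=JK^{m-2}+\sum_{a=0}^{m-3}Y^a\Gamma K^{m-3-a},\qquad J^*Y^a=K^aJ^*+O(a\nu).$$
Consequently,
$$F_m=K^m+ZK^{m-2}+\sum_{a=0}^{m-3}K^a(J^*\Gamma)K^{m-3-a}+O(m^2\nu^2).$$
Insert (B.1), and use $\|Z'\|\le\nu$ and $m^2\nu\le1$. This gives
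$$F_m=K^m+\mathcal D_m-\frac{2\alpha}{1+\tau}\int\kappa_h(u)\,S_u\mathcal D_mS_{-u}\,du+O(\nu).$$
By Lemma 3 with $\varrho=h$, we get $\|F_m-T_m\|\le C(\nu+m^{-1/8}\Xi_m)$. Now $m^{-1/8}\le\psi_0^\omega$ and $\psi_0^{1+\eta}\ge N^{-1/2+3\omega/4}$. So the error is $o(\psi_0^{1+\eta})$, which proves (B.4) for $i=0$.

*The induction.* Suppose that (B.4) holds at index $i$. Put $m=m_i$ and $b=\psi_i^{1+\eta}$, and let $q\le q_i$ satisfy $qt_i\le1$. Apply Proposition 1 with $M=c_iF_m$, $\tilde M=T_m$ and $D=5$, and let $c$ be the resulting scalar. Together with (B.2) and Lemma 3, it gives
$$\|cc_i^qF_{mq}-T_{mq}\|\le b^{1-\varepsilon}q^\vartheta+C(q\nu+q^2\psi_i^{2-2\varepsilon})\le2b^{1-\varepsilon}q^\vartheta\tag{D.2}$$
outside an event of probability at most $2b$. Here we used $q\nu\le2N^{-1/2+\omega/2+\varepsilon}=o(b)$.

For $q=q_i$ we have $2b^{-\varepsilon}\le\psi_i^{-\omega\eta/4}\le q^{\vartheta\eta}$. The right side of (D.2) is then at most $bq^{\vartheta(1+\eta)}=\psi_{i+1}^{1+\eta}$. This proves (B.4) at $i+1$, with $c_{i+1}=cc_i^{q_i}$. The $\psi_i$ grow at least geometrically, so the failure probabilities sum to at most $C\psi_j$.

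*The last scale.* Let $\gamma_n\to0$ and let $j$ be the last index with $t_j\le1$. Then $\psi_j\le\gamma_n\to0$. Use (D.2) at index $j$ with $q=\lfloor1/t_j\rfloor<q_j$. The error is at most $2\psi_j^{\eta/2}\psi(m_jq)=o(\gamma_n)$, which is (B.5). ∎

### D.3 Proof of Lemma 1

Write $W\prec a$ if $\mathbb P(\|W\|>n^ca)\le n^{-D}$ for all $c,D>0$ and all large $n$. Since $N\ge n^{c_0}$, it suffices to prove bounds $\prec N^{-1/2}$ for the five operators, and $\prec N^{-1}$ in (B.1).

All operators involved have range $Ch$. By (A.4), their norms are controlled by Hilbert–Schmidt norms on cubes of side comparable to $h$. By Minkowski's inequality and a union bound, it is therefore enough to bound all moments of their kernels at fixed arguments.

Let $\mathsf K_{ij}=\kappa_h(x_i-x_j)/n$ for $i\ne j$, and $\mathsf K_{ii}=0$. Each cube contains $O(N)$ points with overwhelming probability. Given the points, $A/N-\mathsf K$ has independent centered entries bounded by $C/N$, with $O(N)$ nonzero entries in each row. The matrix and scalar Bernstein inequalities give $A/N-\mathsf K\prec N^{-1/2}$ and $\mathcal E\prec N^{-1/2}$. A Taylor expansion then yields
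$$Y-\frac AN+\frac{\alpha}{1+\tau}\,\frac{\mathcal EA+A\mathcal E}{N}\prec N^{-1}.\tag{D.3}$$

By Rosenthal's inequality, $\int\kappa_h(x-x')\kappa_h(x'-y)\,\zeta(dx')$ has $L^p$ norm at most $C_ph^{-d}N^{-1/2}$. This remains true if $x$ or $y$ is a sample point whose own term is omitted. These expressions are the kernels of $Z$, $\sqrt n(\mathsf KJ-JK)$ and $n(\mathsf K^2-JJ^*)$. Hence $Z$, $\mathsf KJ-JK$ and $\mathsf K^2-JJ^*$ are all $\prec N^{-1/2}$. This proves the first five bounds.

For (B.1), let $f(x,y,u)$ be bounded by one and vanish unless $x$ and $y$ lie in a fixed ball of radius $2h$. Put $\bar f=\int f\,du$. We claim that
$$\frac1{n^2}\sum_{i\ne j}f(x_i,x_j,U_{ij})=\iint\bar f\,\{dx\,dy+\zeta(dx)\,dy+dx\,\zeta(dy)\}+O_{L^p}(N/n^2).\tag{D.4}$$
Let $\mathsf n$ be the number of points in the ball, and $\bar{\mathsf n}\asymp N$ its mean. By Hoeffding's inequality given the points, replacing $f$ by $\bar f$ changes the sum by $O_{L^p}(N)$.

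Let $\bar f=f_0+f_1(x)+f_2(y)+f_{12}(x,y)$ be the Hoeffding decomposition for the uniform law on the ball. The remaining error, multiplied by $n^2$, equals
$$\{(\mathsf n-\bar{\mathsf n})^2-\mathsf n\}f_0+(\mathsf n-1-\bar{\mathsf n})\sum_i(f_1+f_2)(x_i)+\sum_{i\ne j}f_{12}(x_i,x_j),$$
with sums over the points in the ball. Each term is $O_{L^p}(N)$. For the last one, condition on $\mathsf n$ and apply Burkholder's inequality twice. This proves (D.4).

The kernels of $J^*(A/N)J$ and $J^*(1+\mathcal E)J$ are sums of the form (D.4), multiplied by $Ch^{-3d}$. Using also $J^*J=K^2+Z$, we get
$$J^*(A/N)J-K^3-ZK-KZ\prec N^{-1},\qquad J^*\mathcal EJ-Z'\prec N^{-1}.$$
Together with (D.3) and $(A/N)J-JK\prec N^{-1/2}$, these give (B.1).

Finally, on $\Omega$ we have $\|Y\|^2=\|J^*J\|+O(\nu)=1+O(\nu)$. The nonzero eigenvalues of $F_m$ are those of
$$Y^{m/2-1}JJ^*Y^{m/2-1}=Y^m+O(\nu\|Y\|^m),$$
so Weyl's inequality gives the eigenvalue claim. Both bounds in (B.2) follow by replacing each factor $JJ^*$ with $Y^2+O(\nu)$. ∎

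### D.4 Proof of Lemma 2

If $r\ge r_0$, then $\|E\|\le b$ and the claim is trivial. Otherwise, partition $\mathbb T$ into cubes of side in $[r,2r]$. For $r_0$ small, the cubes can be split into a bounded number of families, in each of which the sets $B^+$ are disjoint and have total volume at most $1/2$. It suffices to treat one family. By domination, we may work under $\mathbb P_0$.

Put $G_B=1_B(E-\mathbb E_0E)$ and $W_B=PG_BP'$. The $W_B$ are independent and centered. The noncommutative Khintchine inequality (Lust-Piquard, 1986), combined with symmetrization, states that
$$\mathbb E_0\operatorname{tr}\Big|\sum W_B\Big|^p\le C_p\,\mathbb E_0\Big\{\operatorname{tr}\Big(\sum W_BW_B^*\Big)^{p/2}+\operatorname{tr}\Big(\sum W_B^*W_B\Big)^{p/2}\Big\}.$$
We have $G_B=1_{B^+}G_B1_{B^+}$ and $\|1_{B^+}P'\|^2\le|B^+|\Theta$. With $\beta=\sum_B\|G_B\|1_{B^+}$, it follows that
$$\sum W_BW_B^*\preceq Cr^d\Theta\,P\beta^2P.$$
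Since $\|P\|\le1$, Jensen's inequality in an eigenbasis of $P\beta^2P$ gives
$$\operatorname{tr}(P\beta^2P)^{p/2}\le\operatorname{tr}(P\beta^pP)\le\Theta\int\beta^p.$$
Moreover, $\mathbb E_0\int\beta^p\le(2b)^p$. The second trace is bounded in the same way. ∎

### D.5 Proof of Lemma 3

Consider a term $K^aZK^{a'}$ of $\mathcal D_m$, and let $s=\lfloor\min(a,a')/2\rfloor$. Write the term as $K^{a-s}(K^sZK^s)K^{a'-s}$, where both outer exponents are at least $s$. Its norm is at most $\|K^sZK^s\|$. By (A.2) and $\min(1,x)\le x^{1/4}$, conjugation by $S_u$ changes it by at most
$$C\Big\{\frac{\varrho^2}{h^2(s+1)}\Big\}^{1/8}\|K^sZK^s\|.$$
Each $s$ occurs at most four times. This proves part 1.

The operator $Z$ is $2h$-local and $\mathbb E_0Z=0$. By the kernel bound in Section D.3, $\|1_BZ\|_p\le C_pN^{-1/2}$ for cubes of side at most $4h$. For $1\le s\le m$ and $P,P'$ as in Lemma 2 with $\Theta=C(sh^2)^{-d/2}$, we get
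$$\|PZP'\|_p\le C_pN^{-1/2}s^{-d/4}(sh^2)^{-d/(2p)}.\tag{D.5}$$
By (A.4), $\|Z\|_p$ satisfies the same bound with $s=1$. Take $P=P'=K^s$ and sum over $s$. Part 2 follows, because $1/8+d/4+d/(2p)<1$.

For part 3, expand $T_m^q$. The terms of order at least two in $\mathcal D_m$ sum to $O(q^2\Xi_m^2)$. The linear terms give $g\mathcal D_{mq}$ with $q-1$ of its summands missing. ∎

### D.6 Proof of Lemma 4

*Part 1.* The operator $F_2$ is already local, so let $s=m-2\ge2$. On the stated event, Lemma 1 gives $c\|Y\|^s\le3$. Thus $cY^s=3(Y/\Lambda)^s$, where $\Lambda=(3/c)^{1/s}$ is deterministic and $\|Y/\Lambda\|\le1$.

Let $\mathsf T_k$ be the Chebyshev polynomials, and let $\Sigma$ be a sum of $s$ independent random signs. Then $x^s=E\,\mathsf T_{|\Sigma|}(x)$. Restricting this expectation to $|\Sigma|\le2R\sqrt s$ gives a polynomial $\pi$ of degree at most $2R\sqrt s$. By Hoeffding's inequality, $|\pi(x)-x^s|\le2e^{-2R^2}$ on $[-1,1]$. The operator $3J^*\pi(Y/\Lambda)J$ is $(2R\sqrt s+3)h$-local and has the required accuracy.

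*Part 2.* Put $H'=H+t^{-1}\log(3/c)$. On the stated event, $H'\ge0$ and
$$ce^{-tH}=3\int_{\mathbb R}(4\pi t)^{-1/2}e^{-s^2/(4t)}\cos(s\sqrt{H'})\,ds.$$
Restricting the integral to $|s|\le2R\sqrt t$ changes it by at most $6e^{-R^2}$. For every configuration, $\cos(s\sqrt{H'})$ is the solution operator of a wave equation with a smooth potential. By finite speed of propagation, it is $(\sqrt\sigma|s|+\varrho)$-local.

*Part 3.* For $1\le a\le m$, let $K_R^a$ have the kernel of $K^a$ restricted to distances at most $CR\sqrt t$, and let $K_R^0=1$. For suitable $C$, Hoeffding's inequality shows that the discarded mass is at most $e^{-2R^2}$. This handles $K^m$.

By (A.2), both $K_R^a$ and $e^{R^2}(K^a-K_R^a)$ have norm at most one and squared Hilbert–Schmidt norm at most $C(ah^2)^{-d/2}$. Replace every power $K^a$ in the definition of $T_m$ by $K_R^a$. By (D.5), summed as in Lemma 3, the error has $L^{16}$ norm at most
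$$Ce^{-R^2}\{1+\psi(m)t^{-d/32}\}\le Ce^{-R^2}.\qquad∎$$

### D.7 Proof of Lemma 5

Let $\lambda_{k,n}$ be the $k$th eigenvalue of $H_n$. Lemma 1 and Weyl's inequality give $cy_k^m=e^{-t\lambda_{k,n}}+o_P(t)$. Hence
$$|y_k|=c^{-1/m}\exp\{-h^2(\lambda_k+o_P(1))\}.$$
Since $|y_1|\to1$, also $|y_k|\to1$.

Put $u=J^*\hat v_k$. Lemma 1 gives $Ju=y_k^2\hat v_k+O_P(\nu)$, so $\|Ju-\hat v_k\|\to0$ and $\|u\|\to1$. It also gives $Ku=y_ku+O_P(\nu)$. As $\inf\hat\kappa>-1$, this forces $y_k>0$ with probability tending to one. The eigenvalue statement in (3) follows, with
$$\mu_n=c^{-1/m}N\{(1+\tau)N\}^{-2\alpha}.$$

By the adjoint of the first bound in (B.2), $cF_mu=cy_k^mu+O_P(\nu)$. Therefore
$$\big\|\{e^{-t(H_n-\lambda_{k,n})}-1\}u\big\|=o_P(t).$$
For fixed $s\in(0,1)$, we have $|e^{-tx}-1|\ge ts/2$ whenever $|x|\ge s$. So the spectral measure of $u$ with respect to $H_n$ has mass $o_P(1)$ outside $[\lambda_{k,n}-s,\lambda_{k,n}+s]$. Let $s\to0$ slowly and use the convergence of the eigenspaces. It follows that $u$ is within $o_P(1)$ of a unit eigenfunction $\varphi$ of $\mathcal H$ with eigenvalue $\lambda_k$. Since $\|J\|=1+o_P(1)$, also $\|\hat v_k-J\varphi\|=o_P(1)$. ∎
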